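# Loopy graphical models with latent variables beyond correlation decay: Exponential lower bounds and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structure estimation for Ising models with latent variables on locally tree-like graphs. Under correlation decay, Anandkumar and Valluvan recover such graphs from $O(\log p)$ samples, where $p$ is the number of observed nodes. Neither latent trees nor fully observed models need this assumption. We show that it cannot be dropped when cycles and latent variables occur together. There are models of bounded degree, with edge potentials bounded above and below, girth $g$ and depth $O(\log g)$, on which every estimator needs $\exp(p^{c/g})$ samples. Models of large girth and small depth can in fact simulate, with exponentially small error, any latent Ising model with bounded degree, edge potentials bounded above and below, and no external field. We also show that the correlation decay condition $\Delta\tanh\theta_{\max}<1$ is sharp for identifiability from marginals. Below the threshold, pairwise marginals determine the graph. Arbitrarily close above it, at constant depth and for arbitrarily large girth, different graphs can share all marginals of order less than $p^{c/g}$.

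## 1. Introduction

Two classes of graphical models can be learned in high dimensions however strong their interactions are. The first is the class of latent trees. There the sample size is logarithmic in the number of observed nodes and exponential only in the *depth*, which measures how far the hidden nodes are from the observed ones [10, 12, 20]. The second is the class of fully observed Ising models of bounded degree [7, 9].

Anandkumar and Valluvan [3] combined hidden nodes with cycles. They considered graphs whose girth is large compared with their depth, and obtained guarantees like those for latent trees. Their theorem has one further assumption, correlation decay. They observe that this is only a sufficient condition, and they ask whether loopy latent models are as easy to learn as latent trees.

There was good reason to expect that the assumption could be removed. Correlation decay was once suspected to govern the learning of fully observed models as well [5], and Bresler [7] showed that it does not. Moreover, when the girth is much larger than the depth, each hidden node lies in a large acyclic neighborhood with many observed nodes. We show that this expectation fails, and that the obstacle is statistical rather than computational.

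### 1.1. Approach and contributions

Let $\Delta$ denote the maximum degree, $\theta_{\max}$ the largest edge potential, $g$ the girth and $\delta$ the depth. We prove three results.

*Exponential sample complexity* (Theorem 1). Fix suitable constant bounds on the degrees and potentials, with $\Delta\tanh^2\theta_{\max}$ arbitrarily close to one. Then every estimator needs $\exp(p^{c/g})$ samples on some models of girth $g$ and depth $O(\log g)$. As $g$ grows, these models satisfy all hypotheses of [3] other than correlation decay. Their girth is exponential in their depth, whereas [3] asks only for a linear relation.

*A sharp threshold* (Theorem 2). If $\Delta\tanh\theta_{\max}<1$, pairwise marginals determine the graph once the girth is large. If the constant one is replaced by any larger number, then marginals of order less than $p^{c/g}$ do not, even at depth $15$.

*Universality* (Theorem 3). Consider any zero-field latent Ising model with bounded degree and with edge potentials bounded above and below. It can be simulated, up to independent noise and an exponentially small error, by a model of large girth and small depth.

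The proofs rest on a gadget that we call a *cloak*. Like an observed leaf, a cloak attached to a hidden node places an observed node close to it. Unlike a leaf, it reveals almost nothing about the hidden spin. Each cloak has hidden nodes of its own, which need nearby observed nodes, so we build cloaks recursively. One step of the recursion shrinks the leaked information by a constant factor, although it introduces exponentially many (in $g$) new places where information can leak. A second step squares the leak once it is small. Iterating the second step gives an error that is doubly exponentially small in the number of steps, at a singly exponential cost in size.

### 1.2. Related work

The closest work is [3]. Its necessary condition is of order $(m/p)\log p$ at bounded degree, where $m$ is the total number of nodes. For fully observed models with fixed bounds on degrees and potentials, the sample complexity is logarithmic [9, 23].

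Other positive results with hidden nodes cover well-separated hidden nodes [9], ferromagnetic models whose observed nodes have bounded Markov blankets [8, 16], and parameter estimation on certain known graphs [21]. Bogdanov, Mossel and Vadhan [6] and Moitra, Mossel and Sandon [19] prove computational hardness for general models with hidden nodes. Risteski and Vuong [22] prove a computational transition for learning to sample from fully observed models. These hardness results do not address graphs of large girth and small depth. Our bounds hold within that class and need no complexity assumption.

Several ideas are borrowed. Squaring an error by substituting a gadget into itself is the concatenation principle of fault-tolerant and leakage-resilient computation [1, 4]. Ordered phases on expanders were used as gadgets by Sly [24], among others. Pairs of trees glued with large girth appear in [2, 15], and, as in [2], we glue them by the switching method of Erdős and Sachs [11]. Lemma 6 is an analogue, for a graph with cycles, of the subadditivity of information on trees [13].

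## 2. System model

### 2.1. Latent Ising models

An Ising model on a graph $G=(W,E)$ is the distribution
$$
P(x)\propto\exp\Big(\sum_{uv\in E}\theta_{uv}x_ux_v+\sum_{u\in W}\phi_ux_u\Big),\qquad x\in\{-1,+1\}^W .
$$
The node potentials $\phi_u$ are zero unless stated otherwise. The learner receives $n$ independent samples of $X_V$, where $V\subset W$ is the set of $p$ observed nodes. The remaining nodes are hidden and unlabeled. Two graphs are therefore *equivalent* if there is an isomorphism between them that fixes each observed node. An estimator succeeds if its output is equivalent to $G$.

### 2.2. Graphs with large girth and small depth

A *quartet* is a subtree with four leaves, all observed, and two nodes of degree three. Following [3], the depth is at most $\delta$ if every hidden node is one of the two branch points of a quartet of diameter at most $\delta$.

Let $\mathcal M(\Delta,\theta_{\min},\theta_{\max},g,\delta)$ be the class of latent Ising models satisfying the following conditions.

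- **(C1)** All degrees are at most $\Delta$, and hidden nodes have degree at least three.
- **(C2)** Every edge satisfies $\theta_{\min}\le|\theta_{uv}|\le\theta_{\max}$, where $\theta_{\min}>0$.
- **(C3)** The girth is at least $g$ and the depth is at most $\delta$.

### 2.3. The regime of correlation decay

Let $\eta$ be the ratio between the upper and lower bounds on the information distance across an edge, as defined in [3]. For zero node potentials it depends only on $\theta_{\min}$ and $\theta_{\max}$. Theorem 1 of [3] assumes
$$
\alpha:=\Delta\tanh\theta_{\max}<1,\qquad \alpha^{g/2}\,\theta_{\min}^{-\eta(\eta+1)-2}\to0, \tag{1}
$$
$$
g/4-\delta\eta(\eta+1)\to\infty. \tag{2}
$$
It concludes that an algorithm based on pairwise marginals succeeds, with probability tending to one, from a number of samples of order
$$
\theta_{\min}^{-\delta\eta(\eta+1)-2}\log p. \tag{3}
$$
We study what happens when (1) is removed.

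## 3. Background on Ising models and expanders

We use three standard facts.

**(F1)** Suppose that a subnetwork with zero node potentials meets the rest of the graph only at nodes $a$ and $b$. Summing over its other spins gives a factor proportional to $1+wx_ax_b$, where $w=\mathbb E[X_aX_b]$ in the subnetwork alone. A single edge has $w=\tanh\theta_{ab}$, and $w$ is multiplicative for networks in series.

**(F2)** If all edge potentials are nonnegative, then $\mathbb E[X_aX_b]$ is at least the probability that $a$ and $b$ are connected when each edge $e$ is open independently with probability $\tanh\theta_e$ [17, Theorems 1.16 and 3.21].

**(F3)** Fix a prime $d\equiv1\pmod 4$. For every large $g$ there is a connected, bipartite, $(d+1)$-regular graph $K$ with girth at least $2g$ and $e^{O(g)}$ nodes, whose eigenvalues other than $\pm(d+1)$ have absolute value at most $2\sqrt d$. This is the graph of Lubotzky, Phillips and Sarnak [18] on $q(q^2-1)$ nodes. Here $q\equiv 1\pmod 4$ is a prime in $[d^g,2d^g]$ modulo which $d$ is a nonresidue. Such a $q$ exists by the prime number theorem for progressions.

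We also need a bound on covariances that survives conditioning. Define
$$
\Gamma(u,v)=\sum_{\pi:u\to v}\ \prod_{e\in\pi}\tanh|\theta_e|,
$$
where the sum is over self-avoiding paths and $\Gamma(u,u)=1$. The next lemma is a known extension of Fisher's bound [14], obtained from the recursion of Weitz [25].

**Lemma 1 (Path bound).** *For arbitrary node potentials,*
$$|\operatorname{Cov}(X_u,X_v)|\le\big(1-(\mathbb EX_u)^2\big)\,\Gamma(u,v).$$

*Proof.* Put $r_u=\operatorname{atanh}\mathbb EX_u$. The covariance equals $(1-(\mathbb EX_u)^2)\,\partial r_u/\partial\phi_v$, so it suffices to show that $|\partial r_u/\partial\phi_v|\le\Gamma(u,v)$. This is clear for $u=v$.

Otherwise let $w_1,\dots,w_k$ be the neighbors of $u$. Change the value of $X_u$ seen by these neighbors from $-1$ to $+1$, one neighbor at a time. This gives
$$
r_u=\phi_u+\sum_{i=1}^k\operatorname{atanh}\big(\tanh\theta_{uw_i}\cdot\tanh r^{(i)}_{w_i}\big).
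$$
Here $r^{(i)}$ refers to the model on $G-u$ with additional node potential $\theta_{uw_l}$ at $w_l$ for $l<i$, and $-\theta_{uw_l}$ for $l>i$. The map $r\mapsto\operatorname{atanh}(t\tanh r)$ is $|t|$-Lipschitz. The claim follows by induction on the number of nodes. ∎

## 4. Construction and guarantees for cloaks

Throughout this section we fix $\alpha_0>1$, a prime $d\equiv1\pmod4$ that is sufficiently large in terms of $\alpha_0$, and a potential $\theta$ with
$$
\frac{\alpha_0}{d+1}\le\theta\le\frac2{\sqrt d}. \tag{4}
$$
We write $D=d+1$ and $t=\tanh\theta$, and we assume that $g$ is sufficiently large. Positive constants $c,C$ may depend on $\alpha_0,d,\theta$ and may change from line to line. They never depend on $g$ or on the number of nodes.

### 4.1. Overview of the construction

**Definition 1 (Cloak).** A *cloak* $\mathcal C$ is a connected Ising model with an unobserved root $o$ of degree one. Its other nodes of degree one are observed. All remaining nodes are hidden and have degree at least three. The *trivial cloak* is a single edge of potential $\theta$.

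Let $Y$ be the vector of observed spins of $\mathcal C$, let $Q$ be its law, and put $f(y)=\mathbb E[X_o\mid Y=y]$. Then $|f|<1$. By spin-flip symmetry, $Q$ is even and $f$ is odd.

To *attach* $\mathcal C$ at a node $u$ of another model, identify $o$ with $u$. By the same symmetry, this leaves the law of the existing spins unchanged. Given those spins, the observations of different cloaks are independent, and
$$
P(Y=y\mid X_u=x)=Q(y)\,\big(1+xf(y)\big). \tag{5}
$$

We measure the leak in three ways. The first two are
$$
\tau(\mathcal C)=\mathbb E_Q|f|,\qquad \lambda(\mathcal C)=\mathbb E_Qf^2,
$$
which satisfy $\tau\le\sqrt\lambda$. The third, $\omega(\mathcal C)$, is the least size of a set of observed nodes that is not independent of $X_o$.

**Definition 2 (Frame).** A *frame* $F$ is a connected Ising model with a root $o$ of degree one, a node $s\ne o$, and a set $J$ of further nodes. Nodes in $J\cup\{s\}$ have degree at least two, and the remaining nonroot nodes have degree at least three. For a cloak $\mathcal C$, the cloak $F[\mathcal C]$ is obtained by attaching the trivial cloak at $s$ and a copy of $\mathcal C$ at each node of $J$.

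The leaf at $s$ keeps an observed node close to the root however often the substitution is repeated. It is a noisy copy of $X_s$, so in bounding the leak we may reveal $X_s$ itself.

#### 4.1.1. Example: one frustrated cycle

Join two nodes $o'$ and $s$ by two paths of equal length. Give one edge the potential $-\theta$ and all other edges the potential $\theta$. By (F1), $X_s$ is independent of $X_{o'}$.

This example has two defects. The distance from $o'$ to $s$ is half the girth, which is too large. Also, the other nodes of the cycle need observed nodes near them, and these reveal $X_{o'}$. The frames below repair both defects.

### 4.2. A frame that squares the leak

Let $K$ be the graph in (F3). Since it is regular and bipartite, it has a perfect matching $\Pi$. We first show that long-range order on $K$ survives frustration on $\Pi$, uniformly over all pairs of nodes.

**Lemma 2 (Long-range order).** *There is $\kappa=\kappa(\alpha_0)\in(0,1)$ with the following property. Give the edges of $K$ outside $\Pi$ the potential $\theta$, and the edges of $\Pi$ arbitrary potentials in $[-\theta,\theta]$. Then $\mathbb E[X_uX_v]\ge\kappa$ for all $u,v$.*

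*Proof.* In this proof $o(1)$ refers to $d\to\infty$ and is uniform in everything except $\alpha_0$. Let each side of $K$ have $N\ge D$ nodes. The biadjacency matrix is $(D/N)\mathbf 1\mathbf 1^{\mathsf T}+A$, where $A$ has zero row and column sums and $\|A\|\le2\sqrt d$. Let $\mu_1,\mu_2$ be the average spins on the two sides, and put $\beta=\theta D\ge\alpha_0$.

*Step 1: the two sides are magnetized.* Let $\log2-I(\mu)$ be the entropy of a spin with mean $\mu$, so that $I(\mu)=\mu^2/2+O(\mu^4)$. Since $\alpha_0>1$, we can choose $\mu>0$ and then $\zeta>0$ such that
$$
\alpha_0(\mu^2-3\zeta)>2I(\mu),\qquad \tanh(\alpha_0\zeta)>\zeta .
$$
For every configuration,
$$
\Big|\sum_{uv}\theta_{uv}x_ux_v-\beta N\mu_1\mu_2\Big|\le\theta N(2\sqrt d+2)\le\beta N\zeta/2 .
$$
The Gibbs variational principle, applied to independent spins of mean $\mu$, gives
$$
\log Z\ge\beta N(\mu^2-\zeta/2)+2N(\log2-I(\mu)).
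$$
The configurations with $\mu_1\mu_2\le2\zeta$ have total weight at most $4^Ne^{5\beta N\zeta/2}$. Their probability is therefore at most
$$\exp\big(-N[\beta(\mu^2-3\zeta)-2I(\mu)]\big)=o(1).$$
Thus, with probability $1-o(1)$, either the event $\Omega_+=\{\mu_1>2\zeta,\ \mu_2>2\zeta\}$ or its spin flip occurs.

*Step 2: each node sees the magnetization.* Let $\bar X_v$ be the average spin of the neighbors of $v$, and let $h_v=\sum_w\theta_{vw}X_w$. Then $h_v\ge\beta(\bar X_v-2/D)$. Hence there is $\gamma=\gamma(\alpha_0)>0$ such that, for large $d$,
$$
\bar X_v\ge\zeta\quad\Longrightarrow\quad\tanh h_v\ge\zeta+3\gamma. \tag{6}
$$
Call $v$ *bad* if $\bar X_v<\zeta$. The squared deviations of the $\bar X_v$ from the average of the opposite side sum to at most $2N\|A\|^2/D^2\le8N/D$. So on $\Omega_+$ there are at most $\Lambda N/D$ bad nodes, where $\Lambda=8/\zeta^2$.

Fix a connected set $U$ with $|U|\le\Lambda N/D$. Split it by sides into $U_1$ and $U_2$, with $|U_1|\ge|U_2|$. Let $k_w$ be the number of neighbors of $w$ in $U_1$. Then $\sum_wk_w=D|U_1|$, and the bound on $\|A\|$ gives
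$$
\sum_{w\in U_2}k_w\le(\Lambda+2\sqrt d)|U_1|\le\gamma D|U_1|,\qquad \sum_wk_w^2\le(\Lambda+4)D|U_1| .
$$
If $U$ is a connected component of the set of bad nodes, then

- (a) no $w\notin U_2$ with $k_w>0$ is bad, and
- (b) $\sum_wk_wX_w<\zeta D|U_1|$.

Condition on all spins on the side of $U_1$. This determines whether (a) holds, and it makes the spins $X_w$ on the other side independent with means $\tanh h_w$. Under (a), the conditional mean of $\sum_wk_wX_w$ is at least $(\zeta+3\gamma)D|U_1|-2\gamma D|U_1|$, by (6). Hoeffding's inequality bounds the conditional probability of (b) by $e^{-c_1D|U|}$, where $c_1=\gamma^2/(4\Lambda+16)$.

At most $D^{2k}$ connected sets of size $k$ contain a given node $v$. Therefore
$$
P(\Omega_+,\ v\text{ is bad})\le\sum_{k\ge1}\big(D^2e^{-c_1D}\big)^k=o(1).
$$

*Step 3: correlations.* Let $u\neq v$. By Steps 1 and 2 and symmetry, $\tanh h_u\tanh h_v\ge\zeta^2$ with probability $1-o(1)$. We have $\mathbb E[X_uX_v]=\mathbb E[X_u\tanh h_v]$, and $\tanh h_v$ is within $\theta$ of a function that does not depend on $X_u$. Hence
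$$
\mathbb E[X_uX_v]\ge\mathbb E[\tanh h_u\tanh h_v]-2\theta\ge\zeta^2-o(1).
$$
Take $\kappa=\zeta^2/2$. ∎

We now define the *squaring frame* $F_{\rm sq}$. Start from $K$ with potential $\theta$ on every edge, and join a new root $o$ to one node $o'$ of $K$ by an edge of potential $\theta$. Replace each edge $uv\in\Pi$ by a path $u,j,v$ through a new node $j$, with potentials
$$
\theta_{uj}=\frac{\theta+z_j}2,\qquad\theta_{jv}=-\frac{\theta-z_j}2,\qquad |z_j|\le\xi\theta,\quad \xi=\frac{1-\kappa}{1+\kappa}.
$$
Let $s$ be the subdivision node adjacent to $o'$, and let $J$ consist of the other subdivision nodes. All potentials have absolute value in $[\kappa\theta/2,\theta]$.

**Lemma 3 (Balancing).** *The numbers $z_j$ can be chosen so that $\mathbb E[X_oX_j]=0$ for every $j\in J\cup\{s\}$.*

*Proof.* By (F1), summing over the subdivision nodes and the root leaves a model covered by Lemma 2. Hence $c_u(z):=\mathbb E[X_{o'}X_u]$ lies in $[\kappa,1]$ for all nodes $u$ of $K$.

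If $j$ subdivides $uv$, the conditional mean of $X_j$ given all other spins is
$$\tfrac12(X_u+X_v)\tanh z_j+\tfrac12(X_u-X_v)\tanh\theta.$$
Therefore
$$
\mathbb E[X_oX_j]=\frac t2\big[(c_u+c_v)\tanh z_j+(c_u-c_v)\tanh\theta\big].
$$
Define a continuous map $\Phi$ by
$$
\Phi_j(z)=\operatorname{atanh}\Big(\frac{c_v(z)-c_u(z)}{c_v(z)+c_u(z)}\tanh\theta\Big).
$$
By convexity, $|\Phi_j(z)|\le\operatorname{atanh}(\xi\tanh\theta)\le\xi\theta$. So $\Phi$ maps the cube of admissible $z$ to itself. Brouwer's theorem gives a fixed point, and there all the stated correlations vanish. ∎

Fix such a choice from now on.

**Lemma 4 (Squaring).** *For every cloak $\mathcal C$, we have $\omega(F_{\rm sq}[\mathcal C])\ge2\,\omega(\mathcal C)$. If $|J|\tau(\mathcal C)\le1$, then*
$$\tau(F_{\rm sq}[\mathcal C])\le\big(|J|\,\tau(\mathcal C)\big)^2.$$

*Proof.* Let $Y_j$ be the observations of the cloak at $j$. By (5),
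$$
\mathbb E\big[X_o\mathbf 1\{X_s=\sigma,\ Y_j=y_j\ \forall j\}\big]=\prod_{j\in J}Q(y_j)\sum_{T\subset J}b_{T,\sigma}\prod_{j\in T}f(y_j), \tag{7}
$$
where $b_{T,\sigma}=\mathbb E\big[X_o\tfrac{1+\sigma X_s}2\prod_{j\in T}X_j\big]$.

If $|T|\le1$, then $b_{T,\sigma}=0$. Indeed, the odd moments vanish by symmetry, and the moments of order two vanish by Lemma 3. For every $T$ we have $\sum_\sigma|b_{T,\sigma}|\le1$.

Write $\tau=\tau(\mathcal C)$. Summing the absolute value of (7) over $\sigma$ and $y$ gives
$$
\tau(F_{\rm sq}[\mathcal C])\le\sum_{|T|\ge2}\tau^{|T|}\le e^{|J|\tau}-1-|J|\tau\le(|J|\tau)^2 .
$$

Now let $S$ be a set of fewer than $2\omega(\mathcal C)$ observed nodes. Identity (7) also holds with each $Y_j$ restricted to $S$, and with the corresponding $Q_j$ and $f_j$. At most one copy of $\mathcal C$ contains $\omega(\mathcal C)$ or more nodes of $S$, so at most one $f_j$ is not identically zero. Every term of (7) then vanishes, and $X_S$ is independent of $X_o$. ∎

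### 4.3. A frame that damps the leak

Lemma 4 reduces $\tau$ only when $\tau$ is already exponentially small in $g$. A second frame brings us to that point. In this subsection we take
$$
t=d^{-1/2}\le1/8,
$$
which is compatible with (4). Put $L=2g$, and let $\ell=O(\log g)$ be the least integer with
$$
(L+1)\,t^\ell\le1/2. \tag{8}
$$

A *wire* consists of two complete $d$-ary trees of height $L$, with roots $a$ and $b$, and a perfect matching between their leaves. Each matched pair is joined by a path of length $\ell$, called a *bridge*. All edges have potential $\theta$.

**Lemma 5 (Wire).** *There is a wire of girth at least $g$. It satisfies*
$$
w:=\mathbb E[X_aX_b]\ge\tfrac23t^\ell,\qquad\sum_j\Gamma(a,j)^2\le8(L+1)+4\ell .
$$

*Proof.* *Girth.* It suffices to treat bridges of length one. Take a partial matching of maximum size for which the girth is at least $g$. Suppose that $u$ and $u'$ are unmatched leaves of the first and second tree.

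By maximality, all unmatched leaves of the second tree lie within distance $g-1$ of $u$. A ball of that radius has at most $D^g$ nodes, and $d^L>3D^g$. So some matched pair $vv'$, with $v$ in the first tree, has both ends at distance at least $g$ from $u$ and $u'$.

Replace $vv'$ by $uv'$ and $vu'$. A new cycle contains either an old path from $\{u,u'\}$ to $\{v,v'\}$, or an old path from $v$ to $v'$ that avoids the edge $vv'$. In both cases the cycle has length at least $g$. This contradicts maximality.

*Correlation.* Open each edge independently with probability $t$. Let $R$ count the open paths among the $d^L$ shortest paths from $a$ to $b$. Then $\mathbb ER=d^Lt^{2L+\ell}=t^\ell$.

Two distinct such paths, sharing $k$ edges in the first tree and $k'$ in the second, are both open with probability
$$t^{4L+2\ell-k-k'}\le t^{4L+2\ell}(d^k+d^{k'})/2.$$
The sum of $d^k$ over ordered pairs of distinct paths is at most $Ld^{2L}$, and the same holds for $d^{k'}$. Hence $\mathbb ER^2\le t^\ell+Lt^{2\ell}\le\frac32t^\ell$. By (F2),
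$$w\ge P(R>0)\ge(\mathbb ER)^2/\mathbb ER^2\ge\tfrac23t^\ell.$$

*Path sums.* Give a path of length $k$ the weight $t^k$. For a leaf of either tree, consider the total weight of the self-avoiding paths to $a$ that start with a tree edge. Let $\Gamma_*$ be its maximum over all leaves.

Such a path either goes directly to $a$, or runs within the tree to another leaf, crosses a bridge, and continues by a path of the same kind. There are at most $d^k$ leaves at tree distance $2k$ from a given leaf. Therefore $\Gamma_*\le t^L+Lt^\ell\,\Gamma_*$, and (8) gives $\Gamma_*\le2t^L$.

Let $j$ be a tree node at height $k$ above the leaves. The tree paths from $j$ to the leaves have total weight at most $\sum_{i=0}^{L-k}t^i(dt)^{k+i}\le(L+1)t^{-k}$. Thus
$$
\Gamma(a,j)\le t^{L-k}+(L+1)t^{-k}t^\ell\,\Gamma_*\le2t^{L-k}.
$$
There are $2d^{L-k}$ such nodes, so each height contributes at most $8$ to the sum of squares. An interior node of a bridge has $\Gamma(a,j)\le2t\Gamma_*\le2t^L$, and there are fewer than $\ell d^L$ of these nodes. ∎

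The *damping frame* $F_{\rm da}$ is built from this wire as follows.

1. Join a root $o$ to a new node $o'$ by an edge, and join $o'$ to $a$ by a path of length $\ell$. All these edges have potential $\theta$.
2. Choose an integer $\ell'\in[\ell,2\ell]$ with $t^{\ell'+1}\le t^\ell w\le t^{\ell'}$, which is possible by Lemma 5. Define $\theta'>0$ by $(\tanh\theta')^{\ell'}=t^\ell w$.
3. Join $o'$ to $b$ by a new path of length $\ell'$. One of its edges has potential $-\theta'$, and the others have potential $\theta'$.
4. Set $s=b$, and let $J$ contain all nodes other than $o$ and $s$.

We have $t^{1+1/\ell}\le\tanh\theta'\le t$, so $\theta/2\le\theta'\le\theta$ for large $g$. A cycle through $o'$ must traverse the wire, so the girth is at least $g$.

**Lemma 6 (Damping).** *For every cloak $\mathcal C$, we have $\lambda(F_{\rm da}[\mathcal C])\le\lambda(\mathcal C)/4$.*

*Proof.* By (F1), the two routes from $o'$ to $s$ contribute the factors $1\pm t^\ell w\,x_{o'}x_s$. Their product is constant. Hence $\mathbb E[X_o\mid X_s]=0$.

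Reveal $X_s$ and then the vectors $Y_j$, $j\in J$, one at a time. The conditional means of $X_o$ form a martingale starting at zero. Just before $Y_j$ is revealed, the conditional law $\nu$ of the spins of $F_{\rm da}-s$ is an Ising model with the original edge potentials and some node potentials, by (5).

Put $\mu=\mathbb E_\nu X_j$. The vector $Y_j$ has conditional law $Q(y)(1+\mu f(y))$, and the martingale increment is
$$
\operatorname{Cov}_\nu(X_o,X_j)\,\frac{f(Y_j)}{1+\mu f(Y_j)} .
$$
Since $Q$ is even and $f$ is odd, the conditional second moment of the increment equals
$$
\operatorname{Cov}_\nu(X_o,X_j)^2\ \mathbb E_Q\frac{f^2}{1-\mu^2f^2}\le\frac{\operatorname{Cov}_\nu(X_o,X_j)^2}{1-\mu^2}\lambda(\mathcal C)\le\Gamma'(o,j)^2\lambda(\mathcal C).
$$
Here $\Gamma'$ denotes the path sum in $F_{\rm da}-s$, and the last step is Lemma 1.

In $F_{\rm da}-s$, every path from $o$ enters the wire at $a$. Lemma 5 and (8) therefore give
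$$
\sum_{j\in J}\Gamma'(o,j)^2\le t^2\Big(1+\frac{2t^2}{1-t^2}+t^{2\ell}\big(8(L+1)+4\ell\big)\Big)\le2t^2\le\frac14 .
$$
Summing the second moments of the increments proves the lemma. ∎

### 4.4. Guarantees for iterated cloaks

Call an Ising model with a designated set of observed nodes a *host* if it has girth at least $g$ and minimum degree at least two, and if each hidden node has a hidden neighbor.

**Lemma 7 (Iterated cloaks).** *There are cloaks with at most $M$ nodes, degrees at most $d+2$, and potentials of absolute value in $[\kappa\theta/2,\theta]$, with the following properties.*

*(i) For any $\theta$ satisfying (4) and $M\ge e^{Cg}$, one can have $\omega\ge M^{c/g}$.*

*(ii) For $t=d^{-1/2}$ and $M\ge e^{Cg^2}$, one can have $\tau\le\exp(-M^{c/g})$.*

*Attach such a cloak to every node of a host. The resulting graph has girth at least $g$ and hidden degrees at least three. Its depth is at most $15$ in case (i), and at most $C\log g$ in case (ii).*

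*Proof.* Both frames have at most $B=e^{C_1g}$ nodes, for a constant $C_1$. Each substitution multiplies the number of nodes by at most $B$. After $R$ substitutions into the trivial cloak there are at most $B^{R+1}$ nodes. The bounds on degrees and potentials follow from the definitions of the frames.

For (i), apply $F_{\rm sq}$ a total of $R=\lfloor\log_BM\rfloor-1$ times. If $M\ge B^4$, then $R\ge\frac12\log_BM$. Lemma 4 gives $\omega\ge2^R\ge M^{c/g}$.

For (ii), first apply $F_{\rm da}$ a total of $R_0=\lceil\log_2(eB^2)\rceil=O(g)$ times. Lemma 6 gives $\lambda\le4^{-R_0}$, so $B^2\tau\le e^{-1}$. Then apply $F_{\rm sq}$ a total of $R=\lfloor\log_BM\rfloor-R_0-1$ times. By Lemma 4, each application replaces $B^2\tau$ by at most its square. Hence $\tau\le\exp(-2^R)$. If $M\ge B^{2R_0+4}$, then again $R\ge\frac12\log_BM$.

The host and the frames are glued at cut vertices, so the girth is at least $g$. It remains to bound the depth.

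In each cloak used at any level, the root is within distance $r$ of an observed node, where $r=3$ in case (i) and $r=2\ell+2$ in case (ii). We claim that every hidden node has two paths of length at most $r+3$ to observed nodes, with different first edges.

- A node of the host, or a nonroot node of a damping frame, carries a cloak and has a neighbor that carries one.
- In a squaring frame, a node of $K$ can use its own subdivision node or that of a neighbor in $K-\Pi$.
- A subdivision node can use its own cloak, or step to an adjacent node of $K$ and take the second of the routes just described.

This proves the claim.

Every hidden node $h$ has a hidden neighbor $h'$, and each of them has two further neighbors. From each of these four nodes, follow a path of length at most $r+3$ to an observed node without first stepping back to $h$ or $h'$. For $g>2r+9$ the four arms are disjoint. They form a quartet of diameter at most $2r+9$ with branch points $h$ and $h'$. ∎

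## 5. Necessary conditions for structure estimation

An *$m$-family* is a set of at least $2^{\sqrt m}$ latent Ising models with a common observed set, each connected and with at most $m$ nodes, whose graphs are pairwise inequivalent.

### 5.1. Sample complexity

**Theorem 1 (Exponential lower bound).** *For every $\varepsilon>0$ there are $\Delta,\theta_{\min},\theta_{\max}$ with $\Delta\tanh^2\theta_{\max}\le1+\varepsilon$, and constants $c,C,g_0>0$, such that the following holds.*

*For all $g\ge g_0$ and $m\ge e^{Cg^2}$, the class $\mathcal M(\Delta,\theta_{\min},\theta_{\max},g,C\log g)$ contains an $m$-family whose observed laws all lie within total variation distance $\exp(-m^{c/g})$ of a single distribution.*

*Consequently, for every estimator based on $n$ samples, deterministic or randomized, some member of the family has*
$$
P(\text{the estimator succeeds})\le2^{-\sqrt m}+n\exp(-m^{c/g}).
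$$

*Proof.* Take $\alpha_0=2$, $d$ large and $t=d^{-1/2}$. Set $\Delta=d+2$, $\theta_{\max}=\theta$ and $\theta_{\min}=\kappa\theta/2$. Then $\Delta\tanh^2\theta_{\max}=1+2/d\le 1+\varepsilon$.

Let $k=\lfloor\sqrt m\rfloor\ge g$. As hosts, take all $(k-1)!/2\ge2^{\sqrt m}$ Hamiltonian cycles on $\{1,\dots,k\}$, with potential $\theta$ and with all nodes hidden. Attach to each node the cloak of Lemma 7(ii) with $M=k$. The resulting models belong to the stated class and have at most $k^2\le m$ nodes.

The outermost frame of each cloak is $F_{\rm sq}$. Let $v_i$ be the observed leaf at its node $s$ in the cloak at $i$. For $i\neq j$, the distance from $v_i$ to $v_j$ is $6$ plus the distance from $i$ to $j$ in the cycle. Distinct cycles therefore give inequivalent graphs.

Given the host spins, the $k$ observed vectors are independent. By (5), each has a law within total variation distance $\tau/2$ of $Q$. So each observed law is within $k\exp(-k^{c/g})$ of $Q^{\otimes k}$. Since $g\le\sqrt{(\log m)/C}$, this is at most $\exp(-m^{c/g})$ after decreasing $c$.

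If the samples are drawn from $Q^{\otimes k}$, some member of the family is output with probability at most $2^{-\sqrt m}$. Drawing the $n$ samples from that member instead changes this probability by at most $n\exp(-m^{c/g})$. ∎

**Remarks.**

(1) Since $p\le m$, success with constant probability requires $n=\Omega(\exp(p^{c/g}))$.

(2) Let $g$ tend to infinity, for instance with $g=\lfloor(\log m)^{1/3}\rfloor$. Then $\eta$ is constant and (2) holds with a wide margin. The bound (3) would be $(\log\log p)^{O(1)}\log p$, yet no polynomial number of samples suffices. So condition (1) cannot be deleted from the theorem of [3], even at a polynomial cost in sample size.

(3) The observed *distribution* of a latent Ising model can always be learned in total variation from polynomially many samples, given unlimited computation [19]. Theorem 1 shows that large girth and small depth do not turn this into a guarantee for the graph.

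### 5.2. Identifiability from marginals

Part (i) of the next theorem is the population form of the result of [3]. We include a short proof so that both sides of the threshold refer to the same notion of identifiability. Part (ii) is new.

**Theorem 2 (Sharp threshold).**

*(i) Suppose that $\Delta\tanh\theta_{\max}<1$. For every $\delta$ and $\theta_{\min}$, and all sufficiently large $g$, the pairwise marginals of the observed nodes determine the graph, up to equivalence, within $\mathcal M(\Delta,\theta_{\min},\theta_{\max},g,\delta)$.*

*(ii) For every $\alpha_1>1$ there are $\Delta,\theta_{\min},\theta_{\max}$ with $\Delta\tanh\theta_{\max}\le\alpha_1$, and constants $c,C,g_0>0$, such that the following holds. For all $g\ge g_0$ and $m\ge e^{Cg}$, the class $\mathcal M(\Delta,\theta_{\min},\theta_{\max},g,15)$ contains an $m$-family whose members have exactly the same marginal on every set of fewer than $m^{c/g}$ observed nodes.*

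*Proof.* (ii) Take $\alpha_0=(1+\alpha_1)/2$ and $\theta=\alpha_0/(d+1)$. Define $\Delta,\theta_{\min},\theta_{\max}$ as in the proof of Theorem 1. For large $d$,
$$\Delta\tanh\theta_{\max}\le\alpha_0(d+2)/(d+1)\le\alpha_1.$$
Use the same hosts as before, with the cloak of Lemma 7(i) for $M=k$. The graphs are again pairwise inequivalent.

Let $S$ be a set of fewer than $\omega$ observed nodes. Given the host spins, the parts of $X_S$ in different cloaks are independent. By the definition of $\omega$, none of their laws depends on the host spins. Hence the law of $X_S$ does not depend on the host. Finally, $\omega\ge m^{c/g}$ after decreasing $c$.

(i) Here "bounded" and $o(1)$ refer to $g\to\infty$ with the other parameters fixed. Give each edge the length $-\log\tanh|\theta_e|$, which lies in a fixed interval $[\rho_{\min},\rho_{\max}]\subset(0,\infty)$. For nodes at graph distance less than $g/2$, let $\rho(u,v)$ be the total length of the unique path between them with fewest edges. Put $\hat\rho(u,v)=-\log|\mathbb E[X_uX_v]|$. With $\alpha=\Delta\tanh\theta_{\max}$,
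$$
\sum_{j:\ \operatorname{dist}(u,j)\ge R}\Gamma(u,j)\le\frac{\alpha^R}{1-\alpha}. \tag{9}
$$
By Lemma 1, a bound on $\hat\rho(u,v)$ therefore implies a bound on the graph distance.

Conversely, $\hat\rho=\rho+o(1)$ at bounded graph distance. To see this, condition on the spins outside the ball of radius $g/4$ around $u$. What remains is a tree with bounded node potentials on its boundary. By Lemma 1 and (9), removing these potentials changes the laws of $X_u$ and of $X_v$ given $X_u$ by $o(1)$.

List all triples of observed nodes, with repetitions allowed, whose pairwise values of $\hat\rho$ are at most $\delta\rho_{\max}+1$. Each listed triple lies in an acyclic neighborhood and so has a median. By the depth condition, every node is the median of a listed triple.

In a tree, the distance from a node $z$ to the median of a triple is the maximum of $\frac12(\rho(z,a)+\rho(z,b)-\rho(a,b))$ over the three pairs $a,b$ in the triple. Applying this twice gives the distance $\rho$ between the medians of two triples, up to $o(1)$. We do so whenever the two triples are within a large fixed distance in $\hat\rho$. This covers all pairs of medians with $\rho\le\rho_{\max}+2$.

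Two medians coincide if $\rho=0$, and otherwise $\rho\ge\rho_{\min}$. Adjacent nodes have $\rho\le\rho_{\max}$. Two distinct nodes $u,v$ at estimated distance at most $\rho_{\max}+1$ are adjacent exactly when no third node $z$ has $\rho(u,z)+\rho(z,v)-\rho(u,v)=0$. For nearby $z$, this quantity is either zero or at least $2\rho_{\min}$. All these tests tolerate errors of size $o(1)$, so they determine the graph. ∎

**Remarks.**

(1) The constant one in (1) is optimal for methods whose correctness rests on accurate estimates of low-order marginals. These include distance and quartet methods, moment methods of bounded order, and conditional independence tests with bounded conditioning sets.

(2) In part (ii) the depth and the bounds on the potentials do not depend on $g$. No increase in girth restores identifiability from marginals of bounded order.

### 5.3. Simulation of general latent models

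**Theorem 3 (Universality).** *Fix $\Delta_0$ and $0<\beta_1\le\beta_2$. There are constants $\Delta,\theta_{\min},\theta_{\max},c,C,g_0$ with the following property. For $g\ge g_0$ and $M\ge e^{Cg^2}$ there is a distribution $Q$ such that the statement below holds.*

*Let $P^0$ be any Ising model with zero node potentials on a connected graph with $k\ge2$ nodes, degrees at most $\Delta_0$, and $\beta_1\le|\theta_e|\le\beta_2$. Let $V_0$ be any set of its nodes. Then some model in $\mathcal M(\Delta,\theta_{\min},\theta_{\max},g,C\log g)$ with at most $kM^2$ nodes has an observed law within total variation distance $k\exp(-M^{c/g})$ of $P^0_{V_0}\otimes Q^{\otimes k'}$, for some $k'\le kM$.*

*Proof.* Fix $d$ and $\theta$ as in the proof of Theorem 1. Give all edges of $K$ the potential $\theta$, and choose nodes $a,b$ of $K$ at distance at least $g$. By Lemma 2, their correlation $w_K$ is at least $\kappa$. Choose integers $\ell_0\ge2$ and $q\ge2$ with
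$$t^{1/\ell_0}\ge3/4,\qquad \tanh(\beta_2/q)\le\kappa t^{\ell_0}.$$

For an edge $e=uv$ of the given model, put $\pi_e=\tanh(|\theta_e|/q)/w_K$. There is an integer $\ell_e\ge\ell_0$, bounded by a constant, with $t^{\ell_e+1}\le\pi_e\le t^{\ell_e}$.

Replace $e$ by $q$ parallel links. Each link consists of a new copy of $K$, a path of length $\ell_e-1$ from $u$ to $a$, and an edge from $b$ to $v$. Give these $\ell_e$ edges potentials of absolute value $\operatorname{atanh}(\pi_e^{1/\ell_e})\in[\theta/2,\theta]$, with signs whose product is the sign of $\theta_e$.

By (F1), each link contributes a factor proportional to $\exp(\theta_ex_ux_v/q)$. The original nodes therefore have exactly the law $P^0$.

With observed set $V_0$, the new model is a host. It has bounded degree and $k'\le ke^{O(g)}\le kM$ nodes. Attach the cloak of Lemma 7(ii) to each of them. By (5), the joint law of $X_{V_0}$ and the new observations is within $k'\tau/2$ of $P^0_{V_0}\otimes Q^{\otimes k'}$. The factor $M$ in the bound on $k'$ is absorbed by decreasing $c$. ∎

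**Remark.** The given model may have triangles, hidden nodes of degree one or two, and hidden regions far from any observed node. If two such models have the same observed law and the same value of $k'$, their simulations have exponentially close observed laws. In this sense (C1)–(C3) do not remove the ambiguities of general latent models.

## 6. Conclusion

Large girth and small depth do not by themselves make a latent graphical model behave like a latent tree. Without correlation decay, the sample complexity can rise from logarithmic to $\exp(p^{c/g})$, and low-order marginals stop determining the graph at the threshold $\Delta\tanh\theta_{\max}=1$.

These are worst-case statements, as are the guarantees in [3]. Our models use edge potentials of both signs, tuned to cancel exactly, and we make no claim about attractive or randomly chosen potentials. Theorem 1 also leaves two ranges open for unrestricted estimators: interaction strengths between $1/\Delta$ and $1/\sqrt\Delta$, and girth tending to infinity at fixed depth. Theorem 2 shows that a uniform guarantee in either range would have to use more than marginals of bounded order.
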